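\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bez}{Bez}
\DeclareMathOperator{\adj}{adj}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\Jc}{J_{\mathrm{con}}}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Federated Learning of Single-Input Dynamic Consensus:\\
Sublinear Speedup and Sharp Data Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much data $N$ identical agents need to learn a shared consensus gain whose average modal LQR cost is within $\epsilon$ of optimal. The agents have $n$ states and one input, and their model is drawn uniformly from a ball of controllable pairs. Experiments are subject to Gaussian process noise, and data are measured by total state and input energy. On a directed tree, energy $O(1/\epsilon)$ suffices, so the burden per agent falls as $1/N$. Let $m=\lceil n/2\rceil$. For every $n$, a fixed ball is constructed on which one additional edge, creating no cycle, raises the requirement to the exact order $\min\{N^{1-1/(2m)}/\epsilon,\ \epsilon^{-2m}\}$, for large $N$ and small $\epsilon$. The same holds on balanced complete bipartite graphs. The lower bound covers all adaptive learners, although the optimal cost stays bounded and a consensus gain is known in advance. Conversely, for any ball on which the optimal cost is bounded, energy $O(\epsilon^{-2m})$ suffices on every graph with a spanning tree and a real Laplacian spectrum, with no bound on the spectral spread. The proof rests on one linear map that moves all Schur polynomials away from instability at the best possible rate while almost preserving their quadratic costs.
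\end{abstract}

\section{Introduction}
A principal reason to federate a learning task is that $N$ participants can divide the work of collecting data. When the data needed from each participant fall as $1/N$, the speedup is called linear. Such speedups have been established for zeroth-order Linear Quadratic Regulation (LQR) of decoupled agents that are identical \cite{ren} or similar \cite{wang}, and client drift has recently been eliminated under small heterogeneity \cite{leematni}.

Federated optimization was brought to dynamic consensus by Babazadeh \cite{source}. There the objective is the average LQR cost of the $N-1$ disagreement modes, and each client is responsible for one Laplacian eigenvalue. Under a bound on the spectral spread, every modal cost is at most a constant times the average \cite[Theorem 1]{source}. A federated method is then stated to converge when the number of samples is sufficiently large \cite[Theorem 6]{source}. The number is not quantified, and the simulations succeed on graphs with widely spread spectra. This suggests an improvement in which the spread bound is removed and a linear speedup is proved. However, $N$ now has two roles. It counts the sources of data, and it also reduces the weight of each mode, although every mode must remain stable.

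For a single regulator, the statistical picture is well understood. Robust synthesis from least-squares estimates was analyzed in \cite{dean}. Certainty equivalence needs $O(1/\epsilon)$ samples \cite{mania}, as do suitable robust and randomized designs \cite{fujinami}, and this order is optimal \cite{lee23}. Known hardness results make the constant large, through poor controllability \cite{tsiamis} or fragile output feedback \cite{lee26}. In the present paper the class of agents is fixed, fully observed and uniformly controllable. Only the multiplicity of one Laplacian eigenvalue changes, and this changes the power of $1/\epsilon$ that is attainable uniformly in $N$.

All results concern single-input agents drawn from a ball of controllable pairs with bounded optimal cost, and graphs with a spanning tree and a real spectrum. The learning results assume Gaussian process noise and count experiment energy. With $m=\lceil n/2\rceil$, the contributions are as follows.
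\begin{itemize}
\item[(i)] A ball is constructed on which one outlying eigenvalue makes energy of order $\min\{N^{1-1/(2m)}/\epsilon,\epsilon^{-2m}\}$ necessary and sufficient, for large $N$ and small $\epsilon$ (Theorems \ref{thm:lower} and \ref{thm:match}). For $N\le\epsilon^{-2m}$, the energy per agent therefore falls only as $N^{-1/(2m)}$.
\item[(ii)] Energy $O(\epsilon^{-2m})$ is shown to suffice on every such graph and ball (Theorem \ref{thm:upper}). Hence $2\lceil n/2\rceil$ is the exact exponent for guarantees that are uniform over graphs.
\item[(iii)] Without a spread bound, the largest modal cost at the optimum is $O(N^{n/(n+1)})$ for most agents in the ball. This order is attained for odd $n$ (Theorem \ref{thm:mode}).
\end{itemize}

Several ingredients are classical. These include the Schur--Cohn form \cite{krein}, Szeg\H{o} quadrature \cite{jones}, the convex hull of the Schur region \cite{fam}, and two-point testing \cite{tsybakov}. Optimization is known to favor multiple roots in stability problems \cite{blondel}. Separating roots by a linear operator close to the identity is an idea of Nuij \cite{nuij}, and the repulsion of roots under heat flow is also well known \cite{csv,tao}. Lemma \ref{lem:smooth} combines such a flow with a matrix inequality that controls the cost under perturbation.

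\textit{Notation:} Vectors and polynomial coefficients carry the Euclidean norm, and matrices carry the Frobenius norm. The order $\succeq$ is that of Hermitian matrices. Throughout,
\[
M=N-1,\qquad m=\lceil n/2\rceil,\qquad d=2m-1,\qquad \tau=M^{-1/(2m)},
\]
so that $M\tau=\tau^{-d}=M^{1-1/(2m)}$. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may change between occurrences. They depend only on $n$ and on the quantities $Q,R,\cB,\bar J,\kappa$ introduced below. In particular, they do not depend on $N$ or $\epsilon$.

\section{Problem Formulation}
Consider $N$ agents $x_i^+=Ax_i+bu_i$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R$, under the protocol $u_i=-K\sum_ja_{ij}(x_i-x_j)$. Write $\theta=(A,b)$.

\begin{assumption}\label{as:graph}
The graph has a spanning tree, and its Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ are real.
\end{assumption}

Consensus is achieved exactly when $A-\lambda_ibK$ is Schur stable for all $i\ge2$. For $Q\succ0$, $R>0$ and a row vector $L$, put $F=A-bL$ and define
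\[
J_\theta(L)=\sum_{j\ge0}\Tr\big((F^j)^T(Q+RL^TL)F^j\big),\qquad
\Jc(K,\theta)=\frac1M\sum_{i=2}^NJ_\theta(\lambda_iK).
\]
This is the undiscounted objective estimated by the federated rollouts of \cite{source}. The model-based analysis there omits the factor $\lambda_i^2$ in the input penalty. The costs are jointly lower semicontinuous, and smooth where finite. Let $V(\theta)=\inf_K\Jc(K,\theta)$. A gain is $\epsilon$-optimal if $\Jc(K,\theta)\le V(\theta)+\epsilon$. A common factor in the $\lambda_i$ can be absorbed into $K$.

\begin{assumption}\label{as:ball}
The pair $\theta$ is uniformly distributed on a closed ball $\cB\subset\mathbb R^{n\times(n+1)}$ of positive radius. All pairs in $\cB$ are controllable, and $V\le\bar J$ on $\cB$.
\end{assumption}

A slightly larger concentric closed ball of controllable pairs is denoted by $\cB^+$. The lower bound uses the following graphs.

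\begin{assumption}\label{as:out}
$N\ge3$, and after scaling the nonzero Laplacian eigenvalues are $1$, with multiplicity $N-2$, and a fixed positive number $\kappa\ne1$.
\end{assumption}

For example, add one edge to a rooted directed tree without creating a directed cycle. In a suitable node order the Laplacian is triangular, with the in-degrees on its diagonal, so $\kappa=2$. An added edge of weight $\kappa-1$ gives any $\kappa>1$. The balanced complete bipartite graph has nonzero eigenvalues $N/2$, with multiplicity $N-2$, and $N$. It also gives $\kappa=2$.

A \emph{learner} knows the graph, $Q$, $R$ and $\cB$. It experiments on the individual agents according to
\[
x^+=Ax+bu+v,\qquad v\sim\mathcal N(0,I)\ \text{independently at each step}.
\]
At each step it selects an agent, may restart that agent from $\mathcal N(0,I)$, and selects an input. It sees all states, and its choices may be randomized and fully adaptive. After a bounded number of steps it returns a gain $\widehat K$. It has \emph{energy} at most $T$ if
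\[
\mathbb E_\theta\sum_{\text{all steps}}(\|x\|^2+u^2)\le T\qquad\text{for all }\theta\in\cB.
\]
Let $T^\star(\epsilon)$ be the infimum of the energies of learners for which $\widehat K$ is $\epsilon$-optimal with probability at least $3/4$. The probability includes the draw of $\theta$, so lower bounds on $T^\star$ are also minimax lower bounds.

The rollouts in \cite{source} have no process noise. In that case $n+1$ observed transitions determine $\theta$, and no statistical limit applies to all learners. The noise leaves the objective unchanged, because $J_\theta(L)$ is also the stationary cost per step. Energy is counted because arbitrarily large signals would make the noise negligible. Up to constants, it is the LQR cost paid during learning.

One elementary fact is used repeatedly. If $\psi$ is within a small distance $s$ of the identity in $C^1(\cB)$, then for bounded measurable $U$,
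\begin{equation}\label{eq:tv}
|\mathbb E\,U(\psi(\theta))-\mathbb E\,U(\theta)|\le Cs\sup|U|.
\end{equation}
Indeed, $\psi$ is injective. The density of $\psi(\theta)$ is at most $1+Cs$ times the uniform density, and it is supported within distance $s$ of $\cB$.

\section{Robustness of Consensus Gains via Polynomial Coordinates}
\subsection{Polynomial coordinates and modal costs}
For a real polynomial $p$ of degree at most $n$, let $\ell(p)$ be its coefficient of $z^n$, and put $p^\#(z)=z^np(1/z)$. Call $p$ \emph{Schur} if $\ell(p)>0$ and all its roots lie in the open unit disc. The monic Schur polynomials form a bounded set $\cS$. A polynomial has \emph{parity} $\pm$ if $p^\#=\pm p$. The operator $\cE=z\partial_z-n/2$ reverses parity.

Let $\nu(z)=(1,z,\dots,z^{n-1})^T$, and identify a matrix $U$ with the kernel $\nu(z)^TU\nu(w)$. For $h,k$ of opposite parity, and for any $p$, define
\[
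\Bez(h,k)=\frac{h(z)k(w)+k(z)h(w)}{zw-1},\qquad
S_p=\tfrac12\Bez(f,g),\quad f=p+p^\#,\quad g=p-p^\#.
\]
The following facts are classical \cite{krein,jones,simon}. If $\ell(p)>0$, then $p$ is Schur if and only if $S_p\succ0$. In that case $f$ and $g$ each have $n$ simple roots on the unit circle, and
\[
S_p^{-1}=\Gamma_p:=\frac1{2\pi}\int_0^{2\pi}\frac{\nu(\mathrm e^{-i\phi})\nu(\mathrm e^{i\phi})^T}{|p(\mathrm e^{i\phi})|^2}\,d\phi .
\]
The next lemma is a form of Szeg\H{o} quadrature. A bar over a polynomial conjugates its coefficients.

\begin{lemma}\label{lem:diag}
Let $h,k$ be real with opposite parity, and let $h$ have $n$ simple roots $\zeta_j$ on the unit circle. Put $h_j=h/(z-\zeta_j)$, $P_j=h_j(z)\bar h_j(w)\succeq0$ and $E_j=\nu(\bar\zeta_j)\nu(\zeta_j)^T\succeq0$. Then
\begin{equation}\label{eq:diag}
\Bez(h,k)=\sum_j\beta_jP_j,\qquad
\beta_j=\frac{k(\zeta_j)}{\zeta_jh'(\zeta_j)}\in\mathbb R,\qquad
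\sum_j\beta_j=\frac{2\ell(k)}{\ell(h)}.
\end{equation}
In particular, $H_h:=\Bez(h,\cE h)=\sum_jP_j$. A real combination $\sum_j\alpha_jP_j$ is positive definite exactly when all $\alpha_j>0$, and then
\begin{equation}\label{eq:inv}
\Big(\sum_j\alpha_jP_j\Big)^{-1}=\sum_j\frac{E_j}{\alpha_j|h'(\zeta_j)|^2}.
\end{equation}
\end{lemma}
\pf The function $k/h$ takes opposite values at $0$ and $\infty$. Its partial fraction expansion is therefore $\sum_j\frac{\beta_j}2\frac{z+\zeta_j}{z-\zeta_j}$. It is imaginary on the circle, so the $\beta_j$ are real. Now \eqref{eq:diag} follows from
\[
\frac12\Big(\frac{z+\zeta}{z-\zeta}+\frac{w+\bar\zeta}{w-\bar\zeta}\Big)=\frac{zw-1}{(z-\zeta)(w-\bar\zeta)},\qquad|\zeta|=1.
\]
The $h_j$ form a basis of the polynomials of degree below $n$, with dual functionals $q\mapsto q(\zeta_j)/h'(\zeta_j)$. This gives the remaining claims. \epf

Let $a_\theta=\det(zI-A)$. For controllable $\theta$, the map
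\[
L\mapsto\det(zI-A+bL)=a_\theta+L\adj(zI-A)b
\]
is an affine bijection onto the monic polynomials of degree $n$. Its inverse $L_\theta(p)$ is smooth in $(\theta,p)$. Thus the modal polynomials of a gain are $a_\theta+\lambda_iq$, where $q$ can be any polynomial of degree below $n$. The stabilizing gains form a bounded set, so $V(\theta)$ is attained when it is finite.

For $L=L_\theta(p)$, write $\adj(zI-F)=\sum_{j<n}F_jz^j$. Parseval's identity gives, for $p\in\cS$,
\begin{equation}\label{eq:cost}
\Psi_\theta(p):=J_\theta(L_\theta(p))=\Tr(W_{\theta,p}\Gamma_p),\qquad
(W_{\theta,p})_{jl}=\Tr\big(F_j^T(Q+RL^TL)F_l\big).
\end{equation}
The matrix $F$ is cyclic, and $F_j$ is a monic polynomial in $F$ of degree $n-1-j$. Hence the $F_j$ are independent and $W_{\theta,p}\succ0$. By compactness, $W$ and its first two derivatives are bounded on $\cB^+\times\overline{\cS}$, and $W\succeq cI$ there. Outside $\cS$, the cost $\Psi_\theta$ is infinite.

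\subsection{A smoothing map for all modes}
The modal polynomials lie on one line and cannot be adjusted separately. A linear map preserves this structure, which is the purpose of the next lemma.

\begin{lemma}\label{lem:smooth}
For all sufficiently small $t>0$ there are a linear map $\Phi_t=I+O(t)$ on polynomials of degree at most $n$, with $\ell\circ\Phi_t=\ell$, and a diagonal matrix $D_t=I+O(t)$, with the following property. For every $p\in\cS$ and every real polynomial $e$ of degree at most $n$ with $\|e\|\le ct^m$, the polynomial $\Phi_tp+e$ is Schur, and
\[
S_{\Phi_tp+e}\succeq D_tS_pD_t,\qquad S_{\Phi_tp}\succeq ct^nI .
\]
The constants depend only on $n$.
\end{lemma}
Appendix A contains the proof.

Suppose that $\theta,\theta'\in\cB^+$ are $O(t)$ apart, $\deg e<n$ and $\|e\|\le ct^m$. Then $D_t^{-1}W_{\theta',\Phi_tp+e}D_t^{-1}\preceq(1+Ct)W_{\theta,p}$. Lemma \ref{lem:smooth} and \eqref{eq:cost} therefore give
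\begin{equation}\label{eq:mono}
\Psi_{\theta'}(\Phi_tp+e)\le(1+Ct)\Psi_\theta(p),\qquad \Psi_{\theta'}(\Phi_tp)\le Ct^{-n}\qquad(p\in\cS).
\end{equation}
The map $\Phi_t$ also moves the open-loop polynomial. To account for this, define
\[
\psi_t^\pm(\theta)=\big(A-bL_\theta(\Phi_t^{\pm1}a_\theta),\,b\big),
\]
which has open-loop polynomial $\Phi_t^{\pm1}a_\theta$. Both maps are within $O(t)$ of the identity in $C^1(\cB)$. With $\bar V=\min\{V,\bar J+1\}$, inequality \eqref{eq:tv} yields
\begin{equation}\label{eq:avg}
|\mathbb E\,\bar V(\psi_t^\pm(\theta))-\mathbb E\,V(\theta)|\le Ct.
\end{equation}

\subsection{Optimal gains near a vertex of the stability region}\label{sec:hard}
Under Assumption \ref{as:out}, parameterize a gain by the polynomial $p$ of its outlying mode. Then
\begin{equation}\label{eq:split}
\Jc=\Big(1-\frac1M\Big)G_\theta(p)+\frac1M\Psi_\theta(p),\qquad
G_\theta(p)=\Psi_\theta\Big(a_\theta+\frac{p-a_\theta}\kappa\Big).
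\end{equation}
The agents will be chosen so that the first term pushes $p$ toward
\[
p_\circ=(z+1)^d(z-1)^{n-d},\qquad n-d\in\{0,1\}.
\]

\begin{lemma}\label{lem:ball}
Let $Q=I$ and $R=1$. For every $n$ and $\kappa$, there are concentric closed balls $\cB_\kappa\subsetneq\cB_\kappa^+$ of controllable pairs, and a closed ball $\mathcal U$ of monic polynomials around $p_\circ$, such that $G$ is finite on $\cB_\kappa^+\times\mathcal U$ and
\[
G_\theta(p)\ge G_\theta(p_\circ)+c\|p-p_\circ\|\qquad(\theta\in\cB_\kappa^+,\ p\in\overline{\cS}).
\]
Moreover, one gain achieves consensus for all $\theta\in\cB_\kappa^+$ and all $N$.
\end{lemma}
The construction is in Appendix B. The next lemma describes how thin $\cS$ is near $p_\circ$. Part (a) also shows that the exponent $m$ in Lemma \ref{lem:smooth} cannot be lowered.

\begin{lemma}\label{lem:cusp}
(a) Let $p\in\cS$ with $\|p-p_\circ\|\le s$. Put $h=p-(-1)^np^\#$ and $k=p+(-1)^np^\#$. Then
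\[
h(-1)=0,\qquad |h'(-1)|\le Cs^{m-1},\qquad |k(-1)|=2|p(-1)|\le Cs^m.
\]
(b) For every small $s>0$, some $p\in\cS$ satisfies $\|p-p_\circ\|\le Cs$ and $\|\Gamma_p\|\le Cs^{-d}$.
\end{lemma}
\pf (a) Since $\cS$ is bounded, $s$ may be assumed small. As $d$ is odd, $p_\circ^\#=-(-1)^np_\circ$. Hence $h=2p_\circ+O(s)$ and $k=O(s)$. Direct substitution gives $h(-1)=0$ and $k(-1)=2p(-1)$. It also gives $h(1)=0$ when $n$ is even; in that case set this root aside. The remaining $d$ roots of $h$ lie on the circle and sum to $-d+O(s)$, so
\[
\sum|\zeta_j+1|^2=2\sum(1+\operatorname{Re}\zeta_j)=O(s).
\]
Thus $|h'(-1)|\le Cs^{(d-1)/2}=Cs^{m-1}$. In \eqref{eq:diag} the $\beta_j$ are positive and sum to $O(s)$. Therefore $|k(-1)|\le Cs|h'(-1)|$.

(b) Take $h=(z-1)^{n-d}\prod_{|j|<m}(z+\mathrm e^{ij\sqrt s})$. Pairing conjugate factors shows that $h=p_\circ+O(s)$. The polynomial $\tilde p=(h+s\cE h)/2$ has $S_{\tilde p}=\frac s2H_h\succ0$. Every root of $h$ satisfies $|h'(\zeta_j)|^2\ge cs^{d-1}$, so \eqref{eq:inv} gives $\|\Gamma_{\tilde p}\|\le Cs^{-d}$. Now take $p=\tilde p/\ell(\tilde p)$. \epf

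Part (b) with $s=c\tau$ gives $V(\theta)\le(1-1/M)G_\theta(p_\circ)+C\tau$ on $\cB_\kappa^+$. In particular, Assumption \ref{as:ball} holds on $\cB_\kappa$ with $\bar J$ independent of $N$. By Lemma \ref{lem:ball} and \eqref{eq:split}, every $\epsilon$-optimal gain, for $\epsilon\ge0$, then satisfies
\begin{equation}\label{eq:loc}
\|p-p_\circ\|+\|\Gamma_p\|/M\le C(\tau+\epsilon).
\end{equation}

For large $N$, an optimal $p$ is therefore interior to $\mathcal U$. Hold this $p$ fixed and vary the pair in \eqref{eq:split}. The resulting function lies above $V$ and touches it at $\theta$. Its first two derivatives are bounded, because $\Gamma_p$ does not vary and $\|\Gamma_p\|\le CM$. Consequently, whenever the arguments lie in $\cB_\kappa^+$,
\begin{equation}\label{eq:semi}
|V(\theta+\xi)-V(\theta)|\le C\|\xi\|,\qquad V(\theta+\xi)+V(\theta-\xi)-2V(\theta)\le C\|\xi\|^2.
\end{equation}

\begin{theorem}\label{thm:mode}
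(a) Under Assumptions \ref{as:graph} and \ref{as:ball}, let $\alpha\in(0,1)$. With probability at least $1-\alpha$ over $\theta$, every optimal gain satisfies
\[
\max_{i\ge2}J_\theta(\lambda_iK)\le CN^{n/(n+1)}/\alpha.
\]
(b) Under Assumptions \ref{as:graph} and \ref{as:out}, with $Q=I$, $R=1$ and $\theta\in\cB_\kappa$, every optimal gain satisfies $\max_{i\ge2}J_\theta(\lambda_iK)\ge cN^{1-1/(2m)}$, although $V(\theta)\le C$. For odd $n$, the two exponents coincide.
\end{theorem}
\pf (a) Let $p_i=a_\theta+\lambda_iq$ be the modal polynomials of an optimal gain, and let $J_{\max}$ be its largest modal cost. The polynomials $\Phi_tp_i$ are the modal polynomials of some gain for $\psi_t^+(\theta)$. Apply the second bound of \eqref{eq:mono} to the worst mode and the first bound to the others. This gives
\[
J_{\max}\le M\big[(1+Ct)V(\theta)-\bar V(\psi_t^+(\theta))\big]+Ct^{-n}.
\]
By \eqref{eq:avg}, the right side has mean at most $C(Mt+t^{-n})$. Take $t=cM^{-1/(n+1)}$ and apply Markov's inequality.

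(b) Keep only the root $-1$ in \eqref{eq:inv}. By \eqref{eq:loc} and Lemma \ref{lem:cusp}(a),
\[
\Psi_\theta(p)\ge c/|k(-1)h'(-1)|\ge c\tau^{-d}.
\]
\epf

Part (b) uses only the bounds on $W$ for the outlying mode, so it also holds when the factor $\kappa^2$ is omitted from that mode's input penalty. Thus the constant ratio in \cite[Theorem 1]{source} does not survive removal of the spread bound, even at the optimum.

\section{Federated Learning Limits for Dynamic Consensus}
The gains of Section \ref{sec:hard} are close to instability, so their cost is sharply curved as a function of the model. By \eqref{eq:semi}, the optimal value does not share this curvature. A single gain therefore cannot serve two nearby models.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:graph} and \ref{as:out} hold, with $Q=I$, $R=1$ and $\cB=\cB_\kappa$. There are $N_0$ and $\epsilon_0>0$ such that, for all $N\ge N_0$ and $0<\epsilon\le\epsilon_0$,
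\[
T^\star(\epsilon)\ge c\min\big\{N^{1-1/(2m)}/\epsilon,\ \epsilon^{-2m}\big\}.
\]
\end{theorem}
\pf \emph{(i) Two models.} Let $e=z+(-1)^nz^{n-1}$ if $n\ge2$, and $e=1$ if $n=1$. In both cases $\deg e<n$ and $e(-1)\ne0$. For $\theta\in\cB$, define
\[
\theta_\eta=\big(A-\eta\,bL_\theta(a_\theta+e),\,b\big),\qquad
\sigma=C_1\max\big\{\epsilon^m,\sqrt{\epsilon\tau^d}\big\},
\]
where $C_1$ is a large constant. If $\epsilon_0$ is small relative to $C_1$, then $\theta_\eta\in\cB_\kappa^+$ for $|\eta|\le\sigma$. A fixed gain $K$ with outlying polynomial $p$ at $\theta$ has outlying polynomial $p_\eta=p+\eta e$ at $\theta_\eta$.

\emph{(ii) No gain is $\epsilon$-optimal at both $\theta_\sigma$ and $\theta_{-\sigma}$.} Suppose that $K$ is. By \eqref{eq:loc}, both $p_{\pm\sigma}$ lie in $\cS$ within $C(\tau+\epsilon)$ of $p_\circ$. If $\epsilon\ge\tau$, Lemma \ref{lem:cusp}(a) gives
\[
2\sigma|e(-1)|\le|p_\sigma(-1)|+|p_{-\sigma}(-1)|\le C\epsilon^m.
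\]
This is false for large $C_1$.

Now let $\epsilon<\tau$, and first suppose $n\ge2$. Form $h,k$ from $p_\eta$ as in Lemma \ref{lem:cusp}(a). Since $e^\#=(-1)^ne$, the polynomial $h$ does not depend on $\eta$, and $k$ is affine in $\eta$. Each $\beta_j$ in \eqref{eq:diag} is thus affine, and it is positive at $\eta=\pm\sigma$. It follows that the whole segment $p_\eta$ lies in $\cS$. By convexity of balls, it also lies within $C\tau$ of $p_\circ$. Equations \eqref{eq:inv} and \eqref{eq:cost} give
\begin{equation}\label{eq:poles}
\Psi_{\theta_\eta}(p_\eta)=\sum_j\frac{\omega_j(\eta)}{y_j(\eta)}.
\end{equation}
Here $y_j=\beta_j|h'(\zeta_j)|^2=|k(\zeta_j)h'(\zeta_j)|$ is positive and affine. The function $\omega_j=2\Tr(W_{\theta_\eta,p_\eta}E_j)$ satisfies $\omega_j\asymp1$ and has two bounded derivatives. For the root $\zeta_1=-1$, Lemma \ref{lem:cusp}(a) gives
\begin{equation}\label{eq:y}
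y_1\le C\tau^d,\qquad \Big|\frac{y_1'}{y_1}\Big|=\frac{|e(-1)|}{|p_\eta(-1)|}\ge c\tau^{-m}=c\sqrt M.
\end{equation}
If $n=1$, write $p_\eta=z+r$, with $r$ affine in $\eta$. Then $\Gamma_{p_\eta}=\frac1{2(1-r)}+\frac1{2(1+r)}$. So \eqref{eq:poles} and \eqref{eq:y} hold with $y_1=1-r$, $y_2=1+r$ and $\omega_1=\omega_2=W/2$.

Every term of \eqref{eq:poles} satisfies
\[
\Big(\frac\omega y\Big)''=\frac\omega y\Big[2\Big(\frac{y'}y\Big)^2-2\frac{y'}y\frac{\omega'}\omega+\frac{\omega''}\omega\Big]
\ge\frac\omega y\Big[\Big(\frac{y'}y\Big)^2-C\Big].
\]
Each $1/y_j$ is largest at an endpoint. Hence, by \eqref{eq:loc}, the sum \eqref{eq:poles} is at most $CM$ on the entire segment. For large $N$ the segment lies in $\mathcal U$, so $G_{\theta_\eta}(p_\eta)$ has a bounded second derivative. Combining these facts with \eqref{eq:split} and \eqref{eq:y},
\[
\frac{d^2}{d\eta^2}\Jc(K,\theta_\eta)\ge c\tau^{-d}-C.
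\]
Put $\Delta(\eta)=\Jc(K,\theta_\eta)-V(\theta_\eta)\ge0$. For large $N$, \eqref{eq:semi} now yields
\[
2\epsilon\ge\Delta(\sigma)+\Delta(-\sigma)-2\Delta(0)\ge(c\tau^{-d}-C)\sigma^2\ge\tfrac c2C_1^2\epsilon.
\]
This is again false for large $C_1$.

\emph{(iii) Testing.} Fix a learner of energy at most $T$. Let $U(\theta)$ be its success probability at $\theta\in\cB$, and put $U=0$ outside $\cB$. Suppose $\theta_{\pm\sigma}\in\cB$. The restarts and the decision rules do not depend on the model. By the chain rule, the Kullback--Leibler divergence between the two laws of the experiment is therefore
\[
\tfrac12\,\mathbb E_{\theta_\sigma}\sum\|2\sigma\,bL_\theta(a_\theta+e)x\|^2\le C\sigma^2T.
\]
If $T\le c\sigma^{-2}$, Pinsker's inequality bounds their total variation distance by $0.1$. Step (ii) then gives $U(\theta_\sigma)+U(\theta_{-\sigma})\le1.1$. This inequality is trivial when either pair lies outside $\cB$.

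Averaging over $\theta$ and using \eqref{eq:tv} gives $\mathbb EU\le0.55+C\sigma<3/4$ for small $\epsilon_0$. Hence $T^\star(\epsilon)\ge c\sigma^{-2}$, which is the stated bound. \epf

The matching upper bounds are attained by Algorithm \ref{alg}, a federated version of robust synthesis \cite{dean} and, for $\delta=0$, of certainty equivalence \cite{mania}. It uses one communication round and no initial stabilizing gain. No claim is made about the computational cost of its last step.

\begin{algorithm}[ht]
\caption{Federated Identification and Consensus Synthesis}\label{alg}
\begin{algorithmic}[1]
\Require Energy $T$ and radius $\delta\ge0$.
\State \textbf{Agents:} Divide $T'=\lfloor T/(n+1)\rfloor$ independent one-step experiments with $y=(x^T,u)^T\sim\mathcal N(0,I_{n+1})$.
\State \textbf{Agents:} Send the local sums of $x^+y^T$ and $yy^T$.
\State \textbf{Server:} Set $\widehat\theta=(\sum x^+y^T)(\sum yy^T)^{-1}$.
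\State \textbf{Server:} Return a minimizer $\widehat K$ of $\sup_{\|\theta'-\widehat\theta\|\le\delta}\Jc(K,\theta')$, or $0$ if none exists.
\end{algorithmic}
\end{algorithm}

The error $\xi=\widehat\theta-\theta=(\sum vy^T)(\sum yy^T)^{-1}$ is independent of $\theta$. The mean of an inverse Wishart matrix gives
\begin{equation}\label{eq:ls}
\mathbb E\|\xi\|^2=\frac{n(n+1)}{T'-n-2}\le\frac CT\qquad(T\ge C).
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:graph} and \ref{as:ball}, $T^\star(\epsilon)\le C\epsilon^{-2m}$ for all $\epsilon\in(0,1)$. The constant depends only on $n,Q,R,\cB$ and $\bar J$.
\end{theorem}
\pf Take a small $t>0$ and $\delta=c_1t^m$, with $c_1$ a small constant. Fix $\theta\in\cB$, put $\theta^-=\psi_t^-(\theta)$, and suppose $V(\theta^-)<\infty$. An optimal gain for $\theta^-$ has modal polynomials $p_i=\Phi_t^{-1}a_\theta+\lambda_iq\in\cS$.

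Since $\Phi_t$ preserves $\ell$, the gain $K=L_\theta(a_\theta+\Phi_tq)$ is well defined. Its modal polynomials at $\theta$ are $\Phi_tp_i$. The vectors $\lambda_iK=L_\theta(\Phi_tp_i)$ are bounded independently of the graph. If $\|\theta'-\theta\|\le2\delta$, the modal polynomials of $K$ at $\theta'$ are therefore within $C\delta$ of $\Phi_tp_i$. For small $c_1$, \eqref{eq:mono} applies to every mode and gives
\begin{equation}\label{eq:rob}
\sup_{\|\theta'-\theta\|\le2\delta}\Jc(K,\theta')\le(1+C_2t)V(\theta^-).
\end{equation}
When $\|\xi\|\le\delta$, the ball used by the server contains $\theta$ and is contained in the ball of \eqref{eq:rob}. The server's objective is then lower semicontinuous and finite on a nonempty bounded set, so it has a minimizer, and
\[
\Jc(\widehat K,\theta)\le(1+C_2t)V(\theta^-).
\]

Define $Y=(1+C_2t)\bar V(\theta^-)-V(\theta)$. If $V(\theta^-)\le\bar J+1$, then $Y\ge0$ by \eqref{eq:rob}. Otherwise $Y\ge1$. Hence $\widehat K$ is $\epsilon$-optimal whenever $Y\le\epsilon$ and $\|\xi\|\le\delta$. By \eqref{eq:avg}, $\mathbb EY\le Ct$. Markov's inequality and \eqref{eq:ls} bound the failure probability by
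\[
\frac{Ct}\epsilon+\frac C{Tt^{2m}}.
\]
Choose $t=c\epsilon$ with $c$ small, and then $T=Ct^{-2m}$ with $C$ large. \epf

The other branch of Theorem \ref{thm:lower} is matched with the following estimate, which is proved in Appendix C.

\begin{lemma}\label{lem:hess}
In the setting of Theorem \ref{thm:lower}, let $N$ be large and let $K$ be optimal for $\theta\in\cB_\kappa^+$. On the set of $\theta'\in\cB_\kappa^+$ with $\|\theta'-\theta\|\le cM^{-1/2}$, the function $\theta'\mapsto\Jc(K,\theta')$ is finite and its Hessian has norm at most $C\tau^{-d}$.
\end{lemma}

\begin{theorem}\label{thm:match}
In the setting of Theorem \ref{thm:lower}, with $N_0$ enlarged if necessary,
\[
T^\star(\epsilon)\asymp\min\big\{N^{1-1/(2m)}/\epsilon,\ \epsilon^{-2m}\big\}.
\]
\end{theorem}
\pf By Theorems \ref{thm:lower} and \ref{thm:upper}, it remains to show that $T^\star(\epsilon)\le C\tau^{-d}/\epsilon$ for $\epsilon\le\tau$. Run Algorithm \ref{alg} with $\delta=0$, and suppose $\|\xi\|\le cM^{-1/2}$. Lemma \ref{lem:hess}, applied at $\theta+\xi$, gives
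\[
\Jc(\widehat K,\theta)+\Jc(\widehat K,\theta+2\xi)\le2V(\theta+\xi)+C\tau^{-d}\|\xi\|^2.
\]
The second term on the left is at least $V(\theta+2\xi)$. With $U_\xi(\theta)=V(\theta+\xi)-V(\theta)$, it follows that
\[
0\le\Jc(\widehat K,\theta)-V(\theta)\le U_\xi(\theta)-U_\xi(\theta+\xi)+C\tau^{-d}\|\xi\|^2.
\]
By \eqref{eq:semi}, $|U_\xi|\le C\|\xi\|$ at all points involved. Condition on $\xi$, which is independent of $\theta$. By \eqref{eq:tv}, the mean of $U_\xi(\theta)-U_\xi(\theta+\xi)$ is at most $C\|\xi\|^2$. Markov's inequality and \eqref{eq:ls} now bound the failure probability by
\[
\frac{CM}T+\frac{C\tau^{-d}}{\epsilon T}.
\]
Since $\tau^{-d}/\epsilon\ge M$, a large constant multiple of $\tau^{-d}/\epsilon$ suffices for $T$. \epf

\section{Analytical Examples}
\textbf{Example 1: One additional edge.} On a rooted directed tree, the type of hierarchy used in \cite[Example 3]{source}, all nonzero eigenvalues equal $1$. The problem is then ordinary LQR, and $T^\star(\epsilon)=O(1/\epsilon)$ by \eqref{eq:ls} and the quadratic error bound for certainty equivalence \cite{mania}. For the same agents $\cB_2$, one additional edge that creates no cycle gives the following orders, for large $N$ and small $\epsilon$.
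\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Graph and order & Energy per agent, $N\le\epsilon^{-2m}$ & Total energy, $N\ge\epsilon^{-2m}$\\\hline
Tree, any $n$ & $O(N^{-1}/\epsilon)$ & $O(\epsilon^{-1})$\\
Tree and one edge, $n=1,2$ & $N^{-1/2}/\epsilon$ & $\epsilon^{-2}$\\
Tree and one edge, $n=3,4$ & $N^{-1/4}/\epsilon$ & $\epsilon^{-4}$\\
Tree and one edge, $n=5,6$ & $N^{-1/6}/\epsilon$ & $\epsilon^{-6}$\\\hline
\end{tabular}
\end{center}

\noindent\textbf{Example 2: The mechanism in low dimension.} Take $A=2$, $b=Q=R=1$ and $\kappa=2$. The consensus gains form the interval $(1,3/2)$. The repeated mode would prefer $K=(1+\sqrt5)/2$, which lies beyond this interval. For $K=3/2-s$ with $s$ small,
\[
\Jc=\frac{13}3+\frac{16}9s+\frac5{2Ms}+O(s^2+M^{-1}).
\]
The outlying mode acts as a barrier of weight $1/M$, and the optimum has $s\asymp M^{-1/2}$.

For $n=3$, a bilinear change of variable turns stability near $(z+1)^3$ into the Hurwitz conditions $a_1,a_2>0$ and $0<a_3<a_1a_2$ near the origin. At distance $s$ from the vertex, this region has width of order $s^2$. This cusp is the origin of the exponent $4$.

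\section{Conclusion}
For single-input agents learned under process noise, the linear speedup of federated LQR does not extend to the modal consensus objective on general graphs. One outlying eigenvalue, at any fixed ratio $\kappa\ne1$, reduces it to $N^{1/(2\lceil n/2\rceil)}$ at high accuracy on a ball of agents. For large $N$ the optimal gains of these instances violate the spread assumption of \cite{source}, so they limit extensions of that work without contradicting it. A guarantee that is uniform over graphs with real spectra remains possible when the optimal cost is bounded, and its exact order is $\epsilon^{-2\lceil n/2\rceil}$. The upper bounds average over the agent, and their constants depend on $n$. Efficient synthesis and the sharp exponent for several inputs remain open.

\section*{Appendix A: Proof of Lemma \ref{lem:smooth}}
\pf Let $(h,k)$ be either $(g,f)$ or $(f,g)$, so that $p=(h+k)/2$. For $0\le s\le2t$, consider the linear flow
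\begin{equation}\label{eq:flow}
\dot h=\cE^2h,\qquad \dot k=\cE^2k+\mu\cE h+r\,\mathbf 1_{\{s\ge t\}}.
\end{equation}
Here $1\le\mu\le2$, and $r$ is a fixed polynomial with the parity of $k$ and $\|r\|\le1$. The flow preserves parities. Start from a Schur polynomial with $\ell(p)=1+O(t)$. Then $\ell(h)+\ell(k)\ge1$ throughout, for small $t$. Steps (i) and (ii) apply as long as $p$ remains Schur, in which case $\ell(h),\ell(k)>0$.

\emph{(i) A matrix differential inequality.} Let $\Lambda$ be diagonal with entries $(j-\frac{n-1}2)^2$, $0\le j<n$. Checking on monomials shows that every kernel $U$ satisfies
\[
(\cE_z^2+\cE_w^2)[(zw-1)U]=(zw-1)\big(\Lambda U+U\Lambda+\tfrac12U\big)+(zw+1)(z\partial_z+w\partial_w-n+1)U.
\]
Use the notation of Lemma \ref{lem:diag}, and put $h_{jl}=h_j/(z-\zeta_l)$ for $l\ne j$. Logarithmic differentiation gives
\[
(z\partial_z+w\partial_w-n+1)P_j=(zw-1)\sum_{l\ne j}h_{jl}(z)\bar h_{jl}(w).
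\]
Moreover, $2(zw+1)=(z-\zeta_j)(w-\bar\zeta_j)+(z+\zeta_j)(w+\bar\zeta_j)$. Thus $(zw+1)h_{jl}(z)\bar h_{jl}(w)\succeq\frac12P_l$, and
\[
\frac{(\cE_z^2+\cE_w^2)[(zw-1)P_j]}{zw-1}\succeq\Lambda P_j+P_j\Lambda+\tfrac12H_h.
\]
Now $S=S_p=\frac12\sum_j\beta_jP_j$, with $\beta_j>0$ and $\sum_j\beta_j=2\ell(k)/\ell(h)$. The two $\cE^2$ terms in \eqref{eq:flow} therefore contribute at least $\Lambda S+S\Lambda+\frac{\ell(k)}{2\ell(h)}H_h$ to $\dot S$. The other terms contribute $\frac\mu2H_h$ and $\frac12\Bez(h,r)\mathbf 1_{\{s\ge t\}}$. By \eqref{eq:diag},
\begin{equation}\label{eq:Sdot}
\dot S\succeq\Lambda S+S\Lambda+\frac1{2\ell(h)}\sum_j\Big(1-\frac{|r(\zeta_j)|\,\mathbf 1_{\{s\ge t\}}}{\prod_{l\ne j}|\zeta_j-\zeta_l|}\Big)P_j.
\end{equation}

\emph{(ii) Separation of roots.} Let $n\ge2$ and $\zeta_j=\mathrm e^{i\phi_j}$. The function $\tilde h(\phi)=\mathrm e^{-in\phi/2}h(\mathrm e^{i\phi})$ is a multiple of $\prod_l\sin\frac{\phi-\phi_l}2$, and $\partial_s\tilde h=-\tilde h''$. Hence
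\[
\dot\phi_j=\frac{\tilde h''(\phi_j)}{\tilde h'(\phi_j)}=\sum_{l\ne j}\cot\frac{\phi_j-\phi_l}2.
\]
Let $\varrho(s)$ be the smallest angular gap between roots. It is locally Lipschitz, and for almost every $s$ its derivative is that of a gap attaining it, say $\phi_2-\phi_1$. For $l\ge3$, put $\alpha_l=\phi_1-\phi_l\bmod2\pi$. The $n-2$ intervals $[\alpha_l,\alpha_l+\varrho]$ lie in $[\varrho,2\pi-\varrho]$ and have disjoint interiors. Let $\mathcal I$ be their complement in that interval. Then
\[
\dot\varrho=2\cot\frac\varrho2-\sum_{l\ge3}\Big(\cot\frac{\alpha_l}2-\cot\frac{\alpha_l+\varrho}2\Big)=\int_{\mathcal I}\frac{d\alpha}{2\sin^2(\alpha/2)}.
\]
If $\varrho\le2\pi/(n+1)$, the set $\mathcal I\cap[\varrho,n\varrho]$ has length at least $\varrho$, so $\dot\varrho\ge2/(n^2\varrho)$. It follows that $\varrho(s)\ge2\sqrt s/n$ for $s\le1$. For $s\ge t$, distinct roots are thus at least $c\sqrt t$ apart. This implies
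\begin{equation}\label{eq:ratio}
\frac{|r(\zeta_j)|}{\prod_{l\ne j}|\zeta_j-\zeta_l|}\le C\|r\|\,t^{1-m}\qquad(s\ge t),
\end{equation}
as the following cases show.
\begin{itemize}
\item If $n$ is odd, including $n=1$, the product has $n-1=2(m-1)$ factors.
\item If $n$ is even and $h^\#=-h$, both $\pm1$ are roots of $h$. One factor is then at least $\sqrt2$, and $n-2=2(m-1)$ factors remain.
\item If $n$ is even and $h^\#=h$, then $r(\pm1)=0$, so $|r(\zeta_j)|\le C\|r\||\zeta_j-\bar\zeta_j|$. This bound either vanishes or cancels one factor of the product.
\end{itemize}

\emph{(iii) Preservation of stability.} Let $\|r\|\le ct^{m-1}$ with $c$ small. By \eqref{eq:Sdot} and \eqref{eq:ratio}, $\dot S\succeq\Lambda S+S\Lambda$. Therefore
\[
S(s)\succeq\mathrm e^{s\Lambda}S(0)\mathrm e^{s\Lambda}\succ0.
\]
By continuity, there is no first time at which $p$ ceases to be Schur. The bound thus holds on all of $[0,2t]$.

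\emph{(iv) Definition of $\Phi_t$.} Starting from $p\in\cS$, run \eqref{eq:flow} with $(h,k)=(g,f)$, $\mu=1$ and forcing $r_1$. Then run it with $(h,k)=(f,g)$, $\mu=1/(1-nt)$ and forcing $r_2$. Without forcing, and apart from a common factor $\mathrm e^{n^2t}$, the leading coefficients become
\[
\ell_1=\ell(f)+nt\,\ell(g),\qquad \ell_2=\ell(g)+\frac{nt}{1-nt}\,\ell_1.
\]
Their sum is $(\ell(f)+\ell(g))/(1-nt)$. Let $\chi=\mathrm e^{n^2t}/(1-nt)$, and let $\Phi_t$ be the unforced solution map divided by $\chi$. Then $\Phi_t$ is linear, equals $I+O(t)$, and preserves $\ell$ on all polynomials.

With forcing, the endpoint divided by $\chi$ is
\[
\Phi_tp+\tfrac t2\,(I+O(t))(r_1+r_2),
\]
where the linear map $I+O(t)$ does not depend on $p$. Every polynomial splits into parts $r_1,r_2$ of the two parities. Hence every $e$ with $\|e\|\le ct^m$ is produced by forcings allowed in step (iii). This proves the first inequality, with $D_t=\chi^{-1}\mathrm e^{4t\Lambda}$.

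For the second inequality, take $r_1=r_2=0$. Initially $\ell(f)+\ell(g)=2$, and both coefficients increase. So $\ell(h)\ge1$ throughout at least one of the two stages. For $s\ge t$ in that stage, \eqref{eq:inv} and step (ii) give $H_h\succeq c\,\ell(h)^2t^{n-1}I$. Integrating \eqref{eq:Sdot} over $[t,2t]$ gives $S\succeq ct^nI$. By step (iii), a subsequent stage preserves this bound. \epf

\section*{Appendix B: Proof of Lemma \ref{lem:ball}}
\pf Identify a monic polynomial with the vector of its $n$ lower coefficients. The convex hull of $\overline\cS$ is the simplex with vertices $(z+1)^j(z-1)^{n-j}$, $0\le j\le n$ \cite{fam}. Since $p_\circ$ is one of these vertices, some $\gamma\in\mathbb R^n$ satisfies
\[
\gamma^T(p-p_\circ)\ge\|p-p_\circ\|\qquad(p\in\overline\cS).
\]

Let $Z$ be the upper shift matrix. For $q\in\mathbb R^n$, let $F_q=Z-\mathbf e_nq^T$ be the companion matrix. Put $G_0(q)=\Tr X_q$, where $X_q=I+F_qX_qF_q^T$, and put $G_0(q)=\infty$ if $F_q$ is unstable. The diagonal of this equation gives $(X_q)_{jj}=n-j+1+q^TX_qq$. Hence
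\[
G_0(q)=G_0(0)+n\,q^TX_qq\ge G_0(0)+n\|q\|^2.
\]
At $0$, the gradient of $G_0$ vanishes and its Hessian is $2nX_0\succ0$. So $G_0$ is smooth and convex on some ball $\|q\|\le r$. Take $\bar q=\alpha X_0^{-1}\gamma$, with $\alpha>0$ so small that
\[
\|\bar q\|<r,\qquad\|\nabla G_0(\bar q)-2n\alpha\gamma\|\le n\alpha,\qquad G_0(\bar q)<G_0(0)+nr^2.
\]
For $p\in\overline\cS\setminus\{p_\circ\}$, the function $\widetilde G(p)=G_0(\bar q+(p-p_\circ)/\kappa)$ then satisfies
\begin{equation}\label{eq:sharp}
\nabla\widetilde G(p_\circ)^T(p-p_\circ)\ge\frac{n\alpha}\kappa\|p-p_\circ\|,\qquad\widetilde G(p)>\widetilde G(p_\circ).
\end{equation}
The second inequality follows from convexity when the argument of $G_0$ has norm at most $r$, and from the quadratic lower bound otherwise.

Set $a=(\kappa\bar q-p_\circ)/(\kappa-1)$ and $\theta_0=(F_a,\mathbf e_n)$. This pair is controllable, and $a+(p_\circ-a)/\kappa=\bar q$. Thus $G_{\theta_0}=\widetilde G$ for $Q=I$ and $R=0$.

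Choose a small ball $\mathcal U$ around $p_\circ$, and let $(\theta,R)$ be close to $(\theta_0,0)$ with $R\ge0$. By continuity, $G_\theta$ is finite on $\mathcal U$, and its gradient there is within $n\alpha/(2\kappa)$ of $\nabla\widetilde G(p_\circ)$. The first part of \eqref{eq:sharp} gives the required inequality on $\mathcal U\cap\overline\cS$. On the compact set $\overline\cS\setminus\operatorname{int}\mathcal U$, the second part and joint lower semicontinuity give $G_\theta(p)\ge G_\theta(p_\circ)+c$ for $(\theta,R)$ sufficiently close. This suffices, because $\overline\cS$ is bounded.

Fix such an $R>0$. Replacing $b$ by $b/\sqrt R$ and $K$ by $\sqrt RK$ turns the input weight into $1$ and leaves $G$ unchanged. This yields an open set of suitable pairs. At any one of them, a polynomial $p\in\cS\cap\mathcal U$ gives a gain that stabilizes both distinct modes, and the same gain does so at all nearby pairs. Let $\cB_\kappa^+$ be a sufficiently small ball around that pair, and let $\cB_\kappa$ have half its radius. \epf

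\section*{Appendix C: Proof of Lemma \ref{lem:hess}}
\pf Let $p$ be the outlying polynomial of $K$, and write $S=S_p$ and $\Gamma=\Gamma_p$. By \eqref{eq:loc}, $p$ is interior to $\mathcal U$, and $\|\Gamma\|\le C\tau^{-d}\le CM$.

Consider the curve of monic polynomials $\mathrm e^{-ns}p(\mathrm e^sz)$. At $s=0$ it has $\dot f=\cE g-\frac n2f$ and $\dot g=\cE f-\frac n2g$. Thus
\[
\dot S=\tfrac12(H_f+H_g)-nS,\qquad\dot\Gamma=n\Gamma-\tfrac12\Gamma(H_f+H_g)\Gamma.
\]
The derivative of \eqref{eq:split} along this curve vanishes by optimality. Since $\dot G$ and $\dot W$ are bounded and $W\succeq cI$, it follows that $\Tr(\Gamma H_h\Gamma)\le CM$ for both orderings $(h,k)$ of $f,g$.

By Lemma \ref{lem:diag}, $SH_h^{-1}S=\frac14\sum_j\beta_j^2P_j$, and hence
\[
\Gamma H_h\Gamma=\sum_j\frac{4E_j}{|k(\zeta_j)|^2}.
\]
Therefore $|k(\zeta_j)|\ge cM^{-1/2}$ at every root of $h$. For any $r$ with the parity of $k$, \eqref{eq:diag} now gives
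\[
\pm\Bez(h,r)=\pm\sum_j\beta_j\frac{r(\zeta_j)}{k(\zeta_j)}P_j\preceq C\sqrt M\,\|r\|\,S.
\]

For a perturbation $e$ of degree below $n$,
\[
S_{p+e}=S+\tfrac12\Bez(f,e-e^\#)+\tfrac12\Bez(g,e+e^\#)+S_e,
\]
and $\pm S_e\preceq C\|e\|^2I\preceq CM\|e\|^2S$. So $Y(e)=\Gamma^{1/2}S_{p+e}\Gamma^{1/2}$ is a quadratic polynomial in $\sqrt M\,e$ with bounded coefficients, and $Y(0)=I$. For $\|e\|\le cM^{-1/2}$, it follows that $Y(e)\succeq I/2$ and that $p+e$ is Schur. On this set, the derivatives of order at most two of $\Gamma_{p+e}=\Gamma^{1/2}Y(e)^{-1}\Gamma^{1/2}$ are $O(M\|\Gamma\|)$.

For the fixed bounded gain $K$, the outlying polynomial is a smooth function of $\theta'$ with bounded derivatives. The second term of \eqref{eq:split} therefore has Hessian $O(\|\Gamma\|)=O(\tau^{-d})$. The first term has a bounded Hessian, since $p+e\in\mathcal U$ for large $N$. \epf

\end{document}
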